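# Limits of Backoff Tuning against Short Term Unfairness in Two-Node IEEE 802.11 Type Networks with Unknown Propagation Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two saturated IEEE 802.11 DCF transmitters separated by a propagation delay of $m$ slots, in the detailed stochastic model of Bhattacharya and Kumar. They observed that a large delay causes short term unfairness, and removed it by tuning the backoff sequence to the delay. We ask how well one sequence can serve a wide range of delays. For every backoff sequence with initial window $W_0$, and every $M\ge W_0$, we find a delay $m\in[W_0,M]$ at which the channel changes hands, on average, at most once in $2^{\frac12\sqrt{\log_2(M/W_0)}-4}$ transmission cycles. This is optimal up to the constant in the exponent. An explicit non-monotone sequence needs only $O\big(2^{3\sqrt{\log_2(m/W_0)}}\big)$ cycles at every $m\ge W_0$, and its collision probability tends to zero as $m$ grows. In contrast, each fixed nondecreasing sequence needs $\Omega(m^{2/3})$ cycles for infinitely many $m$. The results concern growth rates for large delays, and use no decoupling or attempt rate approximation.

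## I. Introduction

IEEE 802.11 DCF is used on links, such as rural and UAV links, whose propagation delay spans many backoff slots. Bhattacharya and Kumar [1] gave a detailed model of such systems and studied it for two transmitters. They found that, as the delay $m$ grows, the collision probability levels off, while the successes of each node bunch into long runs. They measured this unfairness by the *mean success run length*. For $m=10$, they then chose the initial contention window to maximize throughput subject to a bound on this measure.

That remedy uses the value of $m$. But the distance between mobile nodes varies, and $m$ also grows whenever the slot is shortened. The purpose of a backoff sequence is to adapt to conditions that are not known in advance. It is therefore natural to ask whether a better sequence, with no restriction on its shape, could keep both the collision probability and the run length under control at all delays. We show that none can, and we determine how close one can come.

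**Summary of contributions**

All results are for two saturated nodes in the model of [1, Sec. XI]. Let $\gamma(m)$ be the collision probability and $EU(m)$ the mean success run length. Let $H(m)$ be the mean number of transmission cycles per change of the successful node, so that $(1-\gamma)H\le EU\le H$. Logarithms are to base 2.

1. For every backoff sequence, every retry limit and every $M\ge W_0$, some $m\in[W_0,M]$ has $H(m)\ge 2^{\frac12\sqrt{\log(M/W_0)}-4}$ (Section III).
2. For each $W_0$, one sequence with unlimited retries has $H(m)=O\big(2^{3\sqrt{\log(m/W_0)}}\big)$ for all $m\ge W_0$, and $\gamma(m)\to0$ (Section IV).
3. Every fixed nondecreasing sequence has $H(m)=\Omega(m^{2/3})$ for infinitely many $m$ (Section V). Subpolynomial growth therefore requires windows that sometimes shrink between retries of the same packet.

### A. Related Work

The fixed point analysis of DCF is due to Bianchi [2], and was extended to general backoff sequences in [3] and to long links in [4]. Ramaiyan et al. [5] showed that it can fail under short term unfairness. The analysis of [1] accounts for this unfairness, but it is approximate, and its optimization covers one parameter at one delay.

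Channel capture under exponential backoff is well known from Ethernet and early wireless LANs, where it was addressed by changing the access rules [6]–[8]. Combes et al. [9] recently found the exact positive recurrence threshold for two saturated sources with memoryless exponential backoff. Part (iii) of our Theorem 3 is a capture statement of the same kind. Zhao and Dai [10] optimize a throughput–fairness tradeoff for Aloha. Neither [9] nor [10] has a propagation delay.

Our construction uses long stretches of stages in which a node attempts immediately. Such stretches appear in [1, Example 4] and in the capture-based backoff studied in [10]. Bender et al. [11] separated monotone from non-monotone backoff for a different problem, that of clearing a batch of unknown size. We know of no earlier bound, over all backoff sequences, on the unfairness caused by an unknown delay.

## II. A Markov Model of the System

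### A. System evolution

A *backoff sequence* is a sequence of positive integers $W_0,W_1,\dots$. The *stage* of a node is the number of collisions since its last success. On entering stage $k$, a node draws its backoff uniformly from $\{1,\dots,W_k\}$. A retry limit $K$ is represented by a sequence of period $K+1$, and we never reduce stages modulo $K+1$.

Each transmission cycle contains one success or one collision. We call the last successful node the *holder*, and the other node the *challenger*. The state at the start of a cycle is $(I,J,D)$. Here $I$ and $J$ are the stages of the holder and the challenger, and $D$ is the scheduled attempt time of the challenger minus that of the holder.

For two nodes, the rules of [1, Sec. XI] are as follows. If $|D|\le m$, the nodes collide, and the earlier one starts its next backoff $|D|$ slots after the later one. Otherwise the earlier node succeeds. The other node, which we call the *loser*, freezes with residual backoff $|D|-m$. Hence the next state is

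$$
\begin{cases}
(I+1,\;J+1,\;-D+B'-B), & |D|\le m \quad\text{(collision)},\\
(0,\;J,\;D-m-B), & D>m \quad\text{(the holder succeeds)},\\
(0,\;I,\;|D|-m-B), & D<-m \quad\text{(the challenger succeeds)}.
\end{cases}\tag{1}
$$

In the first line, $B$ and $B'$ are drawn from the windows $W_{I+1}$ and $W_{J+1}$. In the other two, $B$ is drawn from $W_0$. All draws are independent. Initially both nodes are aligned and draw from $W_0$, and Node 1 is called the holder.

A success of the challenger is a *handover*. A *tenure* consists of the cycles from one handover up to, but excluding, the next. A *duel* is a maximal run of consecutive collisions.

**Observations:** For $m\ge W_0$, the following are immediate from (1).

- **(O1)** A success lowers $|D|$ by at most $2m$ and leaves $D\ge 1-W_0>-m$. Thus a handover always comes directly after a collision.
- **(O2)** If both windows used after a collision are at most $y$, then $|D|$ changes by less than $y$.
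- **(O3)** At a handover, $m<|D|<m+W_I$, and the preceding $I$ cycles are collisions.
- **(O4)** If a success has $|D|\le m+y$, where $y\ge W_0$, then the next cycle has $|D|<y$.
- **(O5)** If a node draws from a window $W$ after a collision, then, given the other node's draw, the next $D$ is uniform on $W$ consecutive integers. In particular, the next cycle is a collision with probability at most $3m/W$.

### B. Performance measures

Let $N_c$, $N_s$ and $N_h$ count the collisions, successes and handovers among the first $N$ cycles. The measures $\gamma(m)$, $EU(m)$ and $H(m)$ are the long run values of

$$
\frac{2N_c}{2N_c+N_s},\qquad \frac{N_s}{N_h},\qquad \frac{N}{N_h},
$$

respectively. The second is the measure $EU_1$ of [1, Sec. XV-B]. We do not assume that the limits exist. *A lower bound on a measure means an almost sure bound on the lower limit, and an upper bound means an almost sure bound on the upper limit.* Since $N_s\le N\le 2N_c+N_s$,

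$$
(1-\gamma)H\le EU\le H. \tag{2}
$$

The *density* of a set $A$ of cycles is $\limsup_N |A\cap[1,N]|/N$. Statements about densities hold almost surely.

We use the strong law in the following form. Let $u_1<u_2<\cdots$ be stopping times, and let $X_i\ge0$ be determined by cycle $u_{i+j}$, for a fixed $j$. Suppose that, given the past at $u_i$, the law of $X_i$ is stochastically at most a fixed law with mean $\mu\le\infty$. Then, when all $u_i$ are finite, the averages of the $X_i$ have upper limit at most $\mu$. The same holds with "at least" and the lower limit. To see this, split the indices modulo $j$ and couple each class with an i.i.d. sequence.

*Remark:* There is no difficulty if $W_0$ may be scaled with the delay. Let $m\ge1$ and $W_k=W\ge8m$ for all $k$, with $W$ divisible by 4. Each cycle is a collision with conditional probability at most $3m/W$, so $\gamma\le6m/W$. Suppose that, at the end of two consecutive cycles, the holder draws more than $3W/4$ and any draw of the challenger is at most $W/4$. Since $|D|<m+W$ always, (1) shows that one of the two resulting cycles is a handover. This event has probability at least $4^{-4}$, so $H$ is bounded by an absolute constant. The relevant parameter is therefore the ratio of the delay to $W_0$. $\square$

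---

**Part I: General Backoff Sequences**

## III. A Lower Bound for Every Backoff Sequence

The idea is as follows. A holder rarely loses the channel before it reaches a window that is not negligible compared with $m$. Suppose that this takes $a$ collisions. To regain the channel, the same node must push its opponent through $a$ collisions, which takes its own stage to $2a$. If a window up to stage $2a$ were far larger than $m$, the node would starve there. So the windows can grow by only a limited factor each time the stage doubles.

**Theorem 1.** *Consider two saturated nodes with any backoff sequence. For every $M\ge W_0$, there is an integer $m\in[W_0,M]$ such that*

$$
H(m)\ \ge\ 2^{\frac12\sqrt{\log(M/W_0)}-4}.
$$

Throughout this section, $\ell\ge1$ and $x\ge W_0$ are integers.

### A. Very large windows are rarely used

**Lemma 1.** *Let $m\ge W_0$, $k\ge1$ and $W_k\ge10m\ell$. Whenever a collision takes a node to stage $k$, the next $\ell$ cycles are successes with conditional probability at least $1/2$. Consequently, such collisions have density at most $2/\ell$.*

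*Proof.* By (O5), the next cycle has $|D|\le2m\ell$ with probability at most $(4m\ell+1)/W_k\le1/2$. Otherwise, by (O1), the next $\ell$ cycles are successes. These blocks of successes are disjoint for different collisions, so the strong law gives the density bound. $\blacksquare$

### B. A holder with a very small window rarely loses

This needs proof because the misalignment can accumulate over a duel. It can bring $|D|$ so close to $m$ that even a small draw decides the outcome. Call a handover *cheap* if $W_I\le x$.

**Lemma 2.** *If $m=3\ell^3x$, then cheap handovers have density at most $2/\ell$.*

*Proof.* Put $y=3\ell^2x$, so that $m=\ell y$. *Mark* a collision if one of the two windows used after it exceeds $y$. Mark a success if it has $|D|\le m+y$. By (O3), every cheap handover is marked. Hence the cheap handovers with no marked cycle among the preceding $\ell$ cycles have density at most $1/\ell$.

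Let $u$ be any other cheap handover, and let $v\ge u-\ell$ be the last marked cycle before it. Different $u$ give different $v$. By (O2), a success directly after an unmarked collision is marked. So the cycles strictly between $v$ and $u$ consist of $p$ successes followed by $q$ collisions, with $p+q<\ell$.

If $v$ were a success, (O4) would give $|D_{v+1}|<y$, and hence $p=0$. Then (O2) would give $|D_u|<(q+1)y\le m$, which is impossible. Therefore the following event occurs.

> $E_v$: cycle $v$ is a marked collision. It is followed by $p$ successes and then $q$ collisions, with $p+q<\ell$, and then by a cycle with $-m-x\le D<-m$.

This event is determined by cycle $v+\ell$. By the strong law, it suffices to show that its probability, given the past at $v$, is at most $1/\ell$.

Generate in advance an independent draw for each cycle, each role (holder or challenger) and each stage. Let $W>y$ be the larger of the windows used after the collision $v$. Condition on all draws except the one used from this window at this collision. Then $D_{v+1}$ is uniform on $W$ consecutive integers. We count the values for which $E_v$ occurs.

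If $q=0$, then $p=0$ by (O1), and there are at most $x$ such values.

For $q\ge1$, let $B_j$ be the stage 0 draw assigned to the end of cycle $v+j$. At least $i$ consecutive successes follow $v$ exactly when

$$
|D_{v+1}|>m+\sum_{j=1}^{i-1}(m+B_j).
$$

These thresholds and their negatives are more than $m$ apart. They cut the range of $D_{v+1}$ into at most $W/m+2$ intervals. On each interval, $p$ and the stages after the $p$ successes are fixed. By (1), the value of $D$ after $q$ further collisions is then $\pm D_{v+1}$ plus a constant. So each interval and each $q\in\{1,\dots,\ell-1\}$ contribute at most $x$ values.

The conditional probability of $E_v$ is thus at most

$$
\frac{\ell x}{W}\Big(\frac Wm+2\Big)\le\frac{3\ell x}{y}=\frac1\ell. \qquad\blacksquare
$$

### C. The doubling argument

Let $a(x)=\min\{k:W_k>x\}$, with $\min\emptyset=\infty$. Since $x\ge W_0$, we have $a(x)\ge1$.

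**Lemma 3.** *Suppose that the bound $H(m)\ge\ell/8$ fails at $m=3\ell^3x$. Then*

$$
a(x)\le\ell/6\qquad\text{and}\qquad a(30\ell^4x)>2a(x).
$$

*Proof.* With positive probability, handovers have density greater than $8/\ell$. Fix such a sample path on which the density bounds of Lemmas 1 and 2 also hold, and write $a=a(x)$.

A handover that is not cheap has $I\ge a$, so it is directly preceded by $a$ collisions. These handovers have density greater than $6/\ell$. Hence $a\le\ell/6$.

Call a handover *double* if neither it nor the previous handover is cheap. Double handovers have density greater than $8/\ell-2\cdot2/\ell=4/\ell$. The winner of a double handover lost the previous handover in a stage at least $a$. Since then, it has taken part in at least $a$ collisions and has had no success. It has therefore entered every stage $k\in\{1,\dots,2a\}$ since its last success.

Different double handovers give different entries into stage $k$, and one collision accounts for at most two entries. So the collisions that take a node to stage $k$ have density greater than $2/\ell$. By Lemma 1, $W_k<10m\ell=30\ell^4x$ for all $k\le2a$. $\blacksquare$

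*Proof of Theorem 1.* Put $t=\big\lfloor\frac12\sqrt{\log(M/W_0)}\big\rfloor-2$. If $t<0$, the claim follows from $H\ge1$. Otherwise, let

$$
\ell=2^{t+2},\qquad x_i=(30\ell^4)^iW_0,\qquad m_i=3\ell^3x_i\qquad(0\le i\le t).
$$

Then $W_0\le m_i\le 2^{4t^2+16t+8}W_0\le2^{4(t+2)^2}W_0\le M$.

Suppose that $H(m_i)\ge\ell/8$ fails for every $i$. Lemma 3 then gives both $a(x_t)\ge2^t=\ell/4$ and $a(x_t)\le\ell/6$, a contradiction. So some $m_i$ has $H(m_i)\ge\ell/8=2^{t-1}$, which is at least the stated bound. $\blacksquare$

*Remark:* Uniform backoffs are not essential. A nonincreasing probability mass function on the positive integers, such as a geometric one, is a uniform law with a random window. Allow such a law at each stage $k\ge1$, with independent draws. Let $a(x)$ be the first stage whose window exceeds $x$ with probability greater than $1/\ell$.

Lemma 2 holds after conditioning on the windows. Handovers that are not cheap but have $I<a(x)$ have density at most $1/\ell$. The density bound of Lemma 1 holds at any stage whose window exceeds $10m\ell^2$ with probability greater than $1/\ell$. Hence Lemma 3 holds with $\ell/10$ and $30\ell^5x$ in place of $\ell/8$ and $30\ell^4x$, and Theorem 1 follows with other constants. $\square$

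## IV. A Backoff Sequence for Unknown Propagation Delay

### A. The construction

Fix any $W_0$. Define

$$
k_1=6,\quad k_2=10,\quad k_{s+1}=k_s+k_{s-1}+2;\qquad V_0=W_0,\quad V_s=2^{s+3}V_{s-1}.
$$

The backoff sequence is

$$
W_{k_s}=V_s\ \ (s\ge1),\qquad W_k=1\ \text{ for every other }k\ge1. \tag{3}
$$

We call $k_s$ the *long stage of level $s$*. The numbers $(k_s+2)/4$ are the Fibonacci numbers $2,3,5,8,\dots$, so $k_s=O(\varphi^s)$ with $\varphi=(1+\sqrt5)/2$. Moreover,

$$
k_s\equiv2\pmod4,\qquad k_{s+1}<2k_s,\qquad k_{s+1}>k_s+k_{s-1}\ \ (s\ge2). \tag{4}
$$

Each property in (4) has a purpose. The congruence controls the misalignment. The first inequality makes a node that yields the channel at the lowest effective level climb one level higher, where its long backoff pays for the collisions. The second inequality lets it outlast the holder afterwards.

**Theorem 2.** *There is an absolute constant $C$ such that, for two saturated nodes using (3) and every $m\ge W_0$,*

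$$
EU(m)\le H(m)\le C\,2^{3\sqrt{\log(m/W_0)}},\qquad \frac{\gamma(m)}{1-\gamma(m)}\le C\,2^{-0.4\sqrt{\log(m/W_0)}}.
$$

*If $W_0=1$, then for every $M$ there is a finite retry limit under which the same bounds hold for $1\le m\le M$.*

Fix $m\ge W_0$, and let $r\ge1$ be the least index with $2V_r>m$. Then

$$
V_0+\dots+V_{r-1}\le m<2V_r. \tag{5}
$$

Since $\log(V_s/W_0)=s(s+7)/2$, it follows that

$$
\Big|r-\sqrt{2\log(m/W_0)}\Big|\le4. \tag{6}
$$

### B. The structure of a duel

**Lemma 4.** *Under (3), the following hold.*

*(a) At every success, the loser is in a long stage of level at least $r$.*

*(b) After the first success, a collision takes at most one node to a long stage. If it takes none, the next cycle is a collision. If it takes one, the next cycle is a collision or a success of the other node.*

*Proof.* A node that draws 1 after a collision cannot be the loser of the next cycle. Indeed, if the holder draws $B=1$, then $-D+B'-1\ge-m$, and the case of the challenger is symmetric. So the loser at the end of a duel has just entered a long stage. Its stage is unchanged during the successes that follow. We now use induction over the duels.

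In the first duel, $I=J$ throughout. While $I<k_r$, (O2) and (5) give $|D|\le V_0+\dots+V_{r-1}\le m$. So this duel cannot end below level $r$.

A later duel starts with $I=0$, with $D\ge1-W_0$, and with $J$ a long stage of level at least $r$. Thus $J-I\equiv2\pmod4$ throughout the duel. The two stages cannot both be long, which proves (b).

Whenever $I$ becomes odd, so does $J$. Both nodes then draw 1, and $D$ only changes sign. Over two collisions starting from an even $I$, therefore, $D$ becomes $D+B'-B$, where $B'$ and $B$ are the draws after the second collision. For even $I<k_r$, this gives

$$
D\ge1-W_0-\sum_{s=1}^{r-1}(V_s-1)\ge-m.
$$

So the holder cannot lose below level $r$. The challenger is already in a stage at least $k_r$, which proves (a). $\blacksquare$

By (O5), the first duel ends almost surely. We consider only the cycles after it.

**Lemma 5.** *Under (3), the following hold.*

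*(a) A node that loses in stage $k_r$ reaches stage $k_{r+1}$ before its next success.*

*(b) Whenever a collision takes a node to stage $k_s$, with $s\ge2$, the conditional probability that it reaches $k_{s+1}$ before its next success is at most $\theta_s=\min\{1,\,6m/V_{s-1}\}$.*

*Proof.* (a) The next duel starts with $(I,J)=(0,k_r)$. By Lemma 4, it lasts at least until a node enters a long stage of level at least $r$. The challenger does so first, because $k_{r+1}-k_r<k_r$.

(b) By (O5) and Lemma 4(b), the other node succeeds in the next cycle, except with probability at most $3m/V_s$. The following duel then starts with $(I,J)=(0,k_s)$. By (4), the challenger enters no long stage during its first $k_{s-1}$ collisions, so it cannot lose directly after any of them. If the duel lasts that long, the holder draws from $V_{s-1}$. The challenger then succeeds, except with probability at most $3m/V_{s-1}$. $\blacksquare$

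### C. Obtaining the run length and the collision probability

*Proof of Theorem 2.* A *climb* of a node begins when it enters stage $k_{r+1}$, and ends at its next success. Let $\tau$ be the highest level reached in the climb. By Lemma 5(b), given the past at the start of the climb,

$$
\Pr(\tau\ge s)\le\pi_s:=\prod_{i=r+1}^{s-1}\theta_i\qquad(s\ge r+1). \tag{7}
$$

Since $\theta_s\to0$, every challenger eventually succeeds, so all tenures are finite. Let $N_a$ be the number of climbs begun in the first $N$ cycles. We compare the other counts with $N_a$.

*Step 1: The cost of a tenure.* Apart from a finite initial segment, Lemmas 4(a) and 5(a) show that the challenger of each tenure makes a climb, which ends at the next handover. Different tenures give different climbs.

The tenure contains fewer than $k_{\tau+1}$ collisions. Each block of consecutive successes in it follows a draw of the loser at some level $s\in[r,\tau]$, and different blocks correspond to different levels. Such a block starts with $|D|<m+V_s$, so its length is at most $1+V_s/m\le3V_s/m$. Hence the tenure contains at most $6V_\tau/m$ successes.

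Since $\tau\ge r+1$, we have $V_\tau/m>2^{\tau+2}$, whereas $k_{\tau+1}\le6\cdot2^\tau$. So the tenure contains at most $8V_\tau/m$ cycles.

The climb of a tenure begins, at the latest, a bounded number of cycles after the tenure does. Applying the strong law to the climbs of each node, we obtain

$$
\limsup_N\frac{N}{N_a}\le8\sum_{s>r}\frac{\pi_sV_s}{m},\qquad
\limsup_N\frac{N_c}{N_a}\le\sum_{s>r}\pi_sk_{s+1}. \tag{8}
$$

*Step 2: The two series.* By (5), the first two terms of the first series are at most

$$
V_{r+1}/V_{r-1}=2^{2r+7}\qquad\text{and}\qquad 6V_{r+2}/V_r=6\cdot2^{2r+9}.
$$

The first two terms of the second series are at most $8k_r$. For $s=r+2+i$ with $i\ge0$,

$$
\theta_s\le\frac{12V_r}{V_{r+1+i}}\le12\cdot2^{-(r+4)}4^{-i}. \tag{9}
$$

In either series, the ratio of term $s+1$ to term $s$ is therefore at most $2^{s+4}\theta_s\le48\cdot2^{-i}$. So the two bounds in (8) are $O(4^r)$ and $O(k_r)$, with absolute constants.

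*Step 3: The yield of a climb.* We have $V_{r+1}>2^{r+3}m\ge10m\cdot2^{r-1}$. By Lemmas 1 and 4(b), with conditional probability at least $1/2$, a climb starts with $2^{r-1}$ successes of the other node. Such a climb ends with a handover. Hence

$$
\liminf_N\frac{N_h}{N_a}\ge\frac12,\qquad\liminf_N\frac{N_s}{N_a}\ge2^{r-2}.
$$

Combining the three steps gives $H(m)=O(4^r)$. Since $\gamma/(1-\gamma)$ is the long run value of $2N_c/N_s$, it also gives

$$
\frac{\gamma(m)}{1-\gamma(m)}=O(k_r2^{-r})=O\big((\varphi/2)^r\big).
$$

The stated bounds follow from (6), because $2\sqrt2<3$ and $\sqrt2\,\log(2/\varphi)>0.4$. The finite retry limit is treated in the Appendix. $\blacksquare$

---

**Part II: Nondecreasing Backoff Sequences**

## V. A Polynomial Lower Bound

A sequence is *nondecreasing* if $W_0\le\dots\le W_K$ under a retry limit $K$, or if $W_k\le W_{k+1}$ for all $k$ under unlimited retries. The standard sequence and all the examples in [1] are of this kind.

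**Theorem 3.** *Consider two saturated nodes with a fixed nondecreasing backoff sequence. There is a constant $c>0$, depending on the sequence, such that $H(m)\ge c\,m^{2/3}$ for infinitely many $m$. More precisely:*

*(i) If all windows are at most $W$, as under any finite retry limit, then $H(m)\ge m/W$ and $\gamma(m)\ge1-W/m$ for all $m\ge W$.*

*(ii) If retries are unlimited and $\liminf_k W_k/k<\infty$, then $H(m)\ge c\,m^{2/3}$ for infinitely many $m$.*

*(iii) If retries are unlimited and $W_k/k\to\infty$, then $EU(m)=H(m)=\infty$ for all $m\ge W_0$.*

*Proof.* (i) By (O2) and (O4), we always have $|D|<m+W$, and $|D|<W$ after a success. Each collision adds less than $W$ to $|D|$. So consecutive successes are more than $m/W$ cycles apart, which gives both bounds.

(ii) For some $A$, infinitely many $t$ satisfy $W_{2t}\le At$. Fix such a $t$, and put $W=W_{2t}$ and $m=\lceil4W\sqrt t\,\rceil$. By (O3), the handovers with $I>t$ have density at most $1/t$.

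After a handover with $I\le t$, the state is $(0,I,D)$ with $|D|<W$, by (O3) and (O4). If $i$ collisions follow, the resulting value of $|D|$ equals $|X_i|$, where

$$
X_i=D+\sum_{j=1}^i(-1)^j(B'_j-B_j).
$$

Here $B'_j$ and $B_j$ are independent draws from $W_{I+j}$ and $W_j$. An alternating sum of a monotone sequence in $[0,W]$ has absolute value at most $W$. Hence $|\mathsf EX_i|\le3W$ for $i\le t$. Also, $\operatorname{Var}X_t\le tW^2/6$.

By Kolmogorov's inequality, with probability at least $5/6$ we have $|X_i|\le3W+W\sqrt t\le m$ for all $i\le t$. In that case the next $t$ cycles are collisions. So the handovers with $I\le t$ have density at most $2/t$. Thus $H(m)\ge t/3$, while $4\sqrt t\le m\le5At^{3/2}$.

(iii) By (O5), every duel ends, so $N_s\to\infty$. We may therefore assume that there are infinitely many handovers. Choose $j_0\ge1$ such that $W_j\ge j(2m+W_1)$ for all $j>j_0$. Call a success *deep* if the loser is in a stage at least $j_0$.

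Consider a success whose loser is in stage $j-1\ge j_0$. The winner keeps succeeding until the next collision. It succeeds again directly after that collision, unless the challenger draws at most $2m+W_1$, which has probability at most $1/j$. So a deep success is followed by at least $T$ more successes in the same tenure with probability at least

$$
\prod_{j=2}^{T+1}\Big(1-\frac1j\Big)=\frac1{T+1}.
$$

This tail has infinite sum. By the strong law, the number of tenures with a deep success among the first $N$ cycles is $o(N_s)$.

Now consider a handover that is not deep. With probability at least $\eta=W_{2j_0}^{-2j_0}$, both nodes draw 1 after each of the next $j_0$ collisions. These collisions are then consecutive, and the success that ends the duel is deep. So after every handover, the current or the next tenure has a deep success with conditional probability at least $\eta$. The strong law gives $N_h=o(N_s)$. $\blacksquare$

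---

**Part III: Implications for the Protocol**

## VI. Tuning for Throughput and Fairness

The theorems have the following consequences for the two-node system.

1. *The tuning in [1, Sec. XVI] cannot be made independent of the delay.* Suppose that a sequence has $\gamma(m)\le1-\delta$ throughout $[W_0,M]$. By (2) and Theorem 1, some delay in this range has
$$
EU(m)\ge\delta\,2^{\frac12\sqrt{\log(M/W_0)}-4}.
$$
The sequence (3) meets this collision constraint for a sufficiently small absolute $\delta>0$. For such a $\delta$, the smallest achievable worst-case run length is therefore $2^{\Theta(\sqrt{\log(M/W_0)})}$ as $M/W_0\to\infty$.

2. *The plateau of the collision probability in [1, Sec. XIII] is not its limiting behavior.* Under the standard parameters, $\gamma(m)\to1$ by Theorem 3(i). Removing both the retry limit and the window cap makes the run length infinite for all $m\ge W_0$, by Theorem 3(iii). Under (3), $\gamma(m)\to0$ and the run length is $m^{o(1)}$.

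3. *The sequence (3) has asymptotically optimal throughput.* As in [1], a cycle consists of an idle period followed by $T_s$ slots for a success or $T_c$ slots for a collision, and a success carries $T_d$ slots of data. No sequence has throughput above $T_d/T_s$. Under (3), the idle period is at most $W_0$ after a success. By Lemma 4(b), it is at most $m+1$ after any collision outside the first duel. The throughput is therefore at least
$$
\frac{T_d}{T_s+W_0+\varepsilon_m(T_c+m+1)},\qquad\varepsilon_m=C\,2^{-0.4\sqrt{\log(m/W_0)}}.
$$
For fixed $W_0$, with $T_s\ge m$ and $T_c=O(T_s)$ as in [1], this is $(1-o(1))\,T_d/T_s$ as $m\to\infty$.

## VII. Conclusion

For two saturated nodes, no backoff sequence keeps the run length bounded and the collision probability away from 1 at all propagation delays. The unavoidable worst-case growth of $H$ over $W_0\le m\le M$ is $2^{\Theta(\sqrt{\log(M/W_0)})}$. It is attained by a non-monotone sequence whose collision probability tends to zero, and by no fixed nondecreasing sequence.

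These are statements about growth rates. Our constants give no useful numerical bound at the delays of present terrestrial links. We have not determined the best constant in the exponent, which lies between $1/2$ and $3$, or whether the exponent $2/3$ in Theorem 3 is optimal. The case of more than two nodes also remains open.

## VIII. Appendix

### A. Proof of Theorem 2 under a finite retry limit

Let $W_0=1$. Let $L$ exceed by 2 the value of $r$ at $m=M$. Use the windows (3) up to the retry limit $K=k_L+k_{L-1}-1$. For $1\le m\le M$, we have $L\ge r+2$, so $\theta_L\le1/2$ by (9).

The long stages of the resulting periodic sequence are $k_s+j(K+1)$, with $1\le s\le L$ and $j\ge0$. They are all congruent to 2 modulo 4, because 4 divides $K+1$, and every other window is 1. Hence Lemma 4 holds with the same proof, with "a long stage at least $k_r$" in part (a). Lemma 5(a) is unchanged, and so is Lemma 5(b) for $s<L$.

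In each period, the long stage of level $L$ is followed by more than $k_{L-1}$ stages with window 1. By the proof of Lemma 5(b), a node that enters this stage reaches the next long stage before succeeding with probability at most $\theta_L$.

For a climb, let $\tau\le L$ be the highest level reached in the first period. Let $G$ be the number of later periods whose first long stage it reaches. Then (7) holds for $s\le L$, and $\Pr(G\ge j)\le\pi_L2^{-j}$ for $j\ge1$. The corresponding tenure has at most $k_{\tau+1}+4+Gk_{L+1}$ collisions, and at most

$$
\frac{6V_\tau}{m}+G\Big(L+\frac{2V_L}{m}\Big)\le\frac{6V_\tau}{m}+\frac{3GV_L}{m}
$$

successes. The law dominating $G$ has mean $\pi_L$, so the bounds (8) hold up to an absolute constant factor. Steps 2 and 3 are unchanged. $\blacksquare$
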